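# A Sharp Threshold for the Complexity of Derivative-Free Trust Region and Direct Search with Individual Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study derivative-free methods that sweep through a fixed family of $m$ subspaces and keep one step size for each. The subspaces are arbitrary and may overlap. A step size is multiplied by $\gamma>1$ after a success, which requires quadratic sufficient decrease, and by $\theta<1$ otherwise. For objectives that are bounded below and have a Lipschitz gradient, we prove that the worst-case cost of reaching gradient norm $\varepsilon$ is polynomial in $1/\varepsilon$ if and only if $p_*\ge p_0$. Here $p_*$ is the value of a matrix game defined by the subspaces, and $p_0=\log\theta/\log(\theta/\gamma)$ is the threshold known from randomized methods with a single step size. The cost is $O(\varepsilon^{-2})$ if $p_*>p_0$. If $p_*<p_0$, nonconvex objectives depending on $\varepsilon$ force $\exp(\Omega(\varepsilon^{-2/(m-1)}))$ sweeps. The result covers direct search with deterministic polling, and trust-region methods when the worst case includes the choice of fully linear models. As a consequence, we find the least number of search lines that permits polynomial complexity.

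**Keywords:** Derivative-free optimization, Trust region, Direct search, Individual step sizes, Worst-case complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $n\ge2$, the function $f$ is smooth, and only its values are available. Trust-region and direct-search methods for (1.1) are usually analyzed with one step size, which is multiplied by $\gamma$ or by $\theta$ at each iteration [4, 11]. Huang and Zhang [9] showed that a simplified trust-region method and direct search with complete polling both converge when the series

$$H=\sum_{k=0}^\infty\prod_{\ell=0}^{k-1}\gamma^{y_\ell}\theta^{1-y_\ell} \tag{1.2}$$

diverges, where $y_\ell\in\{0,1\}$ records whether iteration $\ell$ is good. For randomized methods, $H$ diverges almost surely if each iteration is good with conditional probability at least

$$p_0=\frac{\log\theta}{\log(\theta/\gamma)}.$$

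This threshold comes from the theory of probabilistic models and probabilistic descent [1, 7]. Below it, probabilistic direct search can fail [10].

Many practical methods instead give each direction, or each block of variables, its own step size. The idea goes back at least to Rosenbrock [16] and is used in [12, 13, 14]. The $O(\varepsilon^{-2})$ bound of Brilli et al. [2] for methods of this kind relies on a safeguard that keeps all the step sizes comparable. When is such a method efficient if its step sizes evolve freely? Does $p_0$ matter when nothing is random?

We answer both questions for an arbitrary family of subspaces $V_1,\dots,V_m$, called blocks. Define

$$p_*=\max_{w}\ \min_{g\ne0}\ \sum_{i:\ g\not\perp V_i}w_i, \tag{1.3}$$

where $w$ ranges over the probability vectors in $\mathbb R^m$. Assume $\gamma>1$, quadratic sufficient decrease, and an objective that is bounded below with a Lipschitz gradient. The worst-case number of sweeps through the blocks needed to reach $\|\nabla f\|\le\varepsilon$ is then as follows.

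| Regime | Worst-case number of sweeps |
|---|---|
| $p_*>p_0$ | $O(\varepsilon^{-2})$ |
| $p_*=p_0$ | $O(\varepsilon^{-6})$ |
| $p_*<p_0$ | at least $\exp(\Omega(\varepsilon^{-2/(m-1)}))$ |

The lower bound uses a Lipschitz constant that depends on the method but not on $\varepsilon$. It holds for direct search with any fixed polling sets that positively span the blocks, under complete or deterministic opportunistic polling. For trust-region methods, it holds with suitably chosen fully linear models.

The number $p_*$ is the best probability of descent that can be guaranteed by drawing one block at random. Thus the deterministic method with individual step sizes has polynomial complexity exactly when some random sampling of its blocks satisfies the probabilistic descent condition of [7].

For one-dimensional blocks, $p_*$ is a weighted relative minimum distance of the real linear code generated by the search directions. The Singleton bound of coding theory [17] then tells us how many directions are needed. With $\gamma=2$ and $\theta=1/2$, polynomial complexity requires $2n-2$ lines, and any $2n-1$ lines in general position give $O(\varepsilon^{-2})$. For all $\gamma>1$ and $\theta\in(0,1)$, we also find $O(n)$ lines that give $O(n\log^2n\;\varepsilon^{-2})$ function evaluations.

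Section 2 proves the upper bounds in an abstract framework. Sections 3 and 4 apply them to trust region and direct search. Subsection 4.3 contains the lower bound, which is the main part of the paper. Section 5 discusses earlier results and open questions, and Section 6 concludes.

## 2 Unified complexity theory

Throughout, $V_1,\dots,V_m$ are nonzero subspaces whose sum is $\mathbb R^n$, and $\Pi_i$ is the orthogonal projection onto $V_i$. We write

$$a=\log\gamma,\qquad b=\log(1/\theta),\qquad\text{so that}\qquad p_0=\frac b{a+b}.$$

### 2.1 Deterministic framework

---
**Algorithm 2.1** General framework with individual step sizes

Select $x_0\in\mathbb R^n$, $\theta\in(0,1)$, $\gamma>1$, and $\alpha_0^1,\dots,\alpha_0^m>0$.

For $k=0,1,2,\dots$, set $x=x_k$, do the following for $i=1,\dots,m$, and then set $x_{k+1}=x$.

1. Generate $s\in V_i$ with $\|s\|\le\alpha_k^i$ and $f(x+s)\le f(x)$, and declare success or failure.
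2. Replace $x$ with $x+s$. Set $\alpha_{k+1}^i=\gamma\alpha_k^i$ after a success and $\alpha_{k+1}^i=\theta\alpha_k^i$ after a failure.

---

We call Steps 1 and 2 a *visit* to block $i$, and the $m$ visits with the same $k$ a *sweep*. Let

$$K_\varepsilon=\inf\{k\ge0:\|\nabla f(x_k)\|\le\varepsilon\}.$$

**Assumption 2.1.** *The function $f$ belongs to the class $\mathcal C(L,\Delta)$ of functions that have an $L$-Lipschitz gradient and satisfy $f(x_0)-\inf f\le\Delta$.*

**Assumption 2.2.** *There is a constant $c>0$ such that a successful visit with step size $\alpha$ decreases $f$ by at least $c\alpha^2$.*

Fix $\kappa>0$. A visit to block $i$, made at $x$ with step size $\alpha$, is *reliable* unless it fails while $\alpha\le\kappa\|\Pi_i\nabla f(x)\|$.

**Assumption 2.3.** *Every visit is reliable.*

**Definition 2.1.** The *pattern* of a vector $g\neq0$ is $P(g)=\{i:\Pi_ig\ne0\}$. The *descent value* of the blocks is $p_*=\max_w\min_Pw(P)$, where $P$ ranges over the patterns and $w(P)=\sum_{i\in P}w_i$.

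This agrees with (1.3). There are finitely many patterns, so the minimax theorem gives

$$p_*=\min_\mu\ \max_i\ \mu\{P:i\in P\}, \tag{2.1}$$

where $\mu$ ranges over the probability distributions on patterns.

**Lemma 2.1.** *There is $\kappa_0>0$ such that, for every $g\ne0$, the set $\mathcal G(g)=\{i:\|\Pi_ig\|\ge\kappa_0\|g\|\}$ contains a pattern.*

*Proof.* Let $\kappa_0$ be the minimum of $\max_{i\in I}\|\Pi_ig\|$ over unit vectors $g$ and index sets $I$ whose blocks span $\mathbb R^n$. It is positive by compactness. The blocks outside $\mathcal G(g)$ cannot span $\mathbb R^n$, so they are all orthogonal to some $g'\ne0$. Then $P(g')\subset\mathcal G(g)$. □

The next lemma is the square summability estimate of [7], applied to all the blocks.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2,*

$$\sum_{k=0}^\infty\sum_{i=1}^m(\alpha_k^i)^2\le B:=\frac{\sum_i(\alpha_0^i)^2+\gamma^2\Delta/c}{1-\theta^2}.$$

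*Proof.* If a visit decreases $f$ by $D\geq0$, then $(\alpha_{k+1}^i)^2\le\theta^2(\alpha_k^i)^2+\gamma^2D/c$. Sum over the first $K$ sweeps, rearrange, and let $K\to\infty$. □

Let $w$ attain the maximum in Definition 2.1. Put

$$z_k^i=\log(\sqrt B/\alpha_k^i)\ge0,\qquad S_k=\sum_iw_iz_k^i.$$

A success lowers $z^i$ by $a$, and a failure raises it by $b$. For $k<K_\varepsilon$, let $y_k\in[0,1]$ be the total weight of the blocks in $\mathcal G(\nabla f(x_k))$ whose visits in sweep $k$ are reliable. Finally, set

$$r_\varepsilon=\frac{\kappa_0\varepsilon}{2L},\qquad \delta_\varepsilon=\min\Big\{\frac{r_\varepsilon}m,\frac{\kappa\kappa_0\varepsilon}2\Big\},\qquad N_\varepsilon=\frac B{\delta_\varepsilon^2}.$$

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, every finite $K\le K_\varepsilon$ satisfies*

$$S_K+(a+b)\sum_{k=0}^{K-1}(y_k-p_0)\le S_0+(a+b)N_\varepsilon. \tag{2.2}$$

The second term on the left is the logarithm of the $K$th term of (1.2), now with fractional $y_k$.

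*Proof.* Let $k<K_\varepsilon$ and $i\in\mathcal G(\nabla f(x_k))$. Then $\|\Pi_i\nabla f\|\ge\kappa_0\varepsilon/2$ within distance $r_\varepsilon$ of $x_k$. Hence

$$\text{a reliable visit to } i \text{ at } x \text{ succeeds if } \|x-x_k\|\le r_\varepsilon \text{ and } \alpha\le\delta_\varepsilon. \tag{2.3}$$

Call sweep $k$ *large* if $\max_i\alpha_k^i>\delta_\varepsilon$. By Lemma 2.2, at most $N_\varepsilon$ sweeps are large. Any other sweep stays within distance $m\delta_\varepsilon\le r_\varepsilon$ of $x_k$, so (2.3) gives

$$S_{k+1}-S_k\le b-(a+b)y_k=-(a+b)(y_k-p_0).$$

In a large sweep, the same inequality holds after adding $a+b$ to the right-hand side. Summing proves (2.2). □

**Theorem 2.1.** *Consider Algorithm 2.1 under Assumptions 2.1–2.3. If $p_*>p_0$, then*

$$K_\varepsilon\le\frac{N_\varepsilon+S_0/(a+b)}{p_*-p_0}=O(\varepsilon^{-2}).$$

*If $p_*=p_0$, then $K_\varepsilon=O(\varepsilon^{-6})$. Both bounds are uniform over $\mathcal C(L,\Delta)$.*

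*Proof.* Lemma 2.1 gives $y_k\ge p_*$ for $k<K_\varepsilon$. The first claim follows from (2.2) and $S_K\ge0$.

Suppose that $p_*=p_0$. By (2.2), $S_k\le\bar S:=S_0+(a+b)N_\varepsilon$ for $k\le K_\varepsilon$. Divide the sweeps into consecutive windows of length $\ell=\lfloor\bar S/(ap_*)\rfloor+1$, and consider a window starting at $k<K_\varepsilon$.

Assume that this window has no large sweep and that its $m\ell$ step sizes sum to at most $r_\varepsilon$. By (2.3), every block in $\mathcal G(\nabla f(x_k))$ succeeds throughout the window. The sum of $w_iz^i$ over these blocks then falls by at least $ap_*\ell>\bar S$, which is impossible.

Therefore the window contains a large sweep, or its squared step sizes sum to at least $r_\varepsilon^2/(m\ell)$. Lemma 2.2 yields

$$K_\varepsilon\le\ell\,\big(N_\varepsilon+Bm\ell/r_\varepsilon^2\big)=O(\varepsilon^{-6}).\qquad\square$$

### 2.2 Probabilistic framework

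Inequality (2.2) holds for every realization, so it also applies when the visits use random models or directions. Let $\mathcal F_{k-1}$ be the $\sigma$-algebra generated by the sweeps before sweep $k$.

**Corollary 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and that each visit in sweep $k$ is reliable with probability at least $q$ given $\mathcal F_{k-1}$. If $qp_*>p_0$, then*

$$\mathbb E[K_\varepsilon]\le\frac{N_\varepsilon+S_0/(a+b)}{qp_*-p_0}.$$

*Proof.* The event $\{k<K_\varepsilon\}$ and the point $x_k$ are $\mathcal F_{k-1}$-measurable. On this event, $\mathbb E[y_k\mid\mathcal F_{k-1}]\ge qp_*$. Take expectations in (2.2) with $K=\min\{K_\varepsilon,T\}$ and let $T\to\infty$. □

With a single block, $p_*=1$ and the hypothesis becomes the familiar condition $q>p_0$ of [7, 8].

## 3 Derivative-free trust region

We apply the trust-region iteration of [1, 9] to each block, with $\alpha_k^i$ as its radius.

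---
**Algorithm 3.1** A trust-region method with individual radii

Select $\eta_1\in(0,1)$ and $\eta_2>0$. Run Algorithm 2.1 with the following visit to block $i$ at $x$, where $\alpha=\alpha_k^i$.

1. Build a model $Q(s)=f(x)+g^{\mathsf T}s+\frac12s^{\mathsf T}Ws$ on $V_i$, with $g\in V_i$. Compute a trial step $s\in V_i$ with $\|s\|\le\alpha$.
2. Accept $s$ if $f(x)-f(x+s)\ge\eta_1(Q(0)-Q(s))$. Otherwise, take the zero step.
3. Declare success if $s$ is accepted and $\|g\|\ge\eta_2\alpha$.

---

### 3.1 Basic definitions and assumptions

**Assumption 3.1.** *There are constants $W_{\max},\kappa_{\rm eg}>0$ and $\kappa_{\rm fcd}\in(0,1]$ such that every visit satisfies $\|W\|\le W_{\max}$,*

$$\|g-\Pi_i\nabla f(x)\|\le\kappa_{\rm eg}\alpha,\qquad Q(0)-Q(s)\ge\frac{\kappa_{\rm fcd}}2\|g\|\min\Big\{\frac{\|g\|}{W_{\max}},\alpha\Big\}.$$

Under Assumptions 2.1 and 3.1, the models are fully linear on their blocks. In particular, $|Q(s)-f(x+s)|\le\kappa_{\rm ef}\alpha^2$ with $\kappa_{\rm ef}=\kappa_{\rm eg}+(L+W_{\max})/2$.

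### 3.2 Complexity analysis based on the descent value

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, Algorithm 3.1 satisfies $K_\varepsilon=O(\varepsilon^{-2})$ if $p_*>p_0$, and $K_\varepsilon=O(\varepsilon^{-6})$ if $p_*=p_0$.*

*Proof.* We verify the assumptions of Theorem 2.1 by the standard arguments [8]. Assumption 2.2 holds with $c=\frac12\eta_1\eta_2\kappa_{\rm fcd}\min\{\eta_2/W_{\max},1\}$. Put

$$\Gamma=\max\Big\{\eta_2,\ W_{\max},\ \frac{2\kappa_{\rm ef}}{\kappa_{\rm fcd}(1-\eta_1)}\Big\},\qquad\kappa=\frac1{\kappa_{\rm eg}+\Gamma}.$$

If $\alpha\le\kappa\|\Pi_i\nabla f(x)\|$, then $\|g\|\ge\Gamma\alpha$. The predicted decrease is at least $\kappa_{\rm fcd}\Gamma\alpha^2/2$, and the actual decrease differs from it by at most $\kappa_{\rm ef}\alpha^2$. Hence the visit succeeds, and Assumption 2.3 holds. □

Corollary 4.1 below shows that the condition $p_*\ge p_0$ cannot be weakened.

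## 4 Direct search based on sufficient decrease

---
**Algorithm 4.1** Direct search with individual step sizes

Select $c>0$ and, for each $i$, a finite set $\mathcal D_i$ of unit vectors that positively spans $V_i$. Run Algorithm 2.1 with the following visit to block $i$ at $x$, where $\alpha=\alpha_k^i$.

1. Look for $d\in\mathcal D_i$ such that $f(x)-f(x+\alpha d)>c\alpha^2$.
2. If there is one, take $s=\alpha d$ and declare success. Otherwise, take $s=0$ and declare failure.

---

### 4.1 Basic definitions, assumptions, and existing results

Polling may be *complete*, which takes a best trial point, or *opportunistic*, which takes the first point with sufficient decrease. The polling order and the tie-breaking rule may depend on the past, but they are deterministic. When the blocks are lines, $\mathcal D_i=\{d_i,-d_i\}$.

Since $\mathcal D_i$ positively spans $V_i$, there is $\kappa_1>0$ such that $\max_{d\in\mathcal D_i}d^{\mathsf T}v\ge\kappa_1\|v\|$ for all $i$ and $v\in V_i$. The following fact is classical [11].

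**Lemma 4.1.** *If $\nabla f$ is $L$-Lipschitz, then every visit of Algorithm 4.1 is reliable with $\kappa=\kappa_1/(2c+L)$.*

*Proof.* Some trial point decreases $f$ by at least $\kappa_1\alpha\|\Pi_i\nabla f(x)\|-L\alpha^2/2$. This exceeds $c\alpha^2$ when $\alpha\le\kappa\|\Pi_i\nabla f(x)\|$. □

With one step size and a positive spanning set of $\mathbb R^n$, the classical bound is $O(n^2\varepsilon^{-2})$ evaluations [5, 20]. Random directions give $O(n\varepsilon^{-2})$ with high probability [7].

### 4.2 Complexity analysis based on the descent value

Lemma 4.1 and Theorem 2.1 give the following result.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 4.1 satisfies $K_\varepsilon=O(\varepsilon^{-2})$ if $p_*>p_0$, and $K_\varepsilon=O(\varepsilon^{-6})$ if $p_*=p_0$.*

The constants in this theorem depend on the blocks. We next show that the threshold can be exceeded at a low cost in the dimension.

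**Theorem 4.2.** *Fix $\gamma>1$ and $\theta\in(0,1)$. For each $n\ge2$, there are $m=O(n)$ lines for which Algorithm 4.1, with $\alpha_0^i=m^{-1/2}$, reaches $\|\nabla f\|\le\varepsilon$ within $O(n\log^2n\;\varepsilon^{-2})$ evaluations, for all $f\in\mathcal C(L,\Delta)$ and $\varepsilon\in(0,1]$. The implied constant depends only on $L,\Delta,c,\gamma,\theta$.*

*Proof.* Let $t=(1-p_0)/4$, and draw $d_1,\dots,d_m$ independently and uniformly from the unit sphere. For each unit vector $g$, we have $\mathbb P(|d_i^{\mathsf T}g|<t/\sqrt n)\le t$. There is an absolute constant $C_0$ such that each of the following has probability at least $3/4$.

- The empirical frequency of every half-space differs from its probability by at most $C_0\sqrt{n/m}$ [19, Theorem 8.3.23].
- The squared spectral norm $\Lambda$ of $[d_1\cdots d_m]$ is at most $C_0(1+m/n)$ [19, Theorems 3.4.6 and 4.6.1].

Take $m=\lceil C_0^2n/t^2\rceil$ and fix an outcome with both properties. Then $\Lambda=O(1)$. Moreover, for every $g$, at least $(1-3t)m=(p_0+t)m$ indices satisfy

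$$|d_i^{\mathsf T}g|\ge t\|g\|/\sqrt n. \tag{4.1}$$

Consider a sweep $k<K_\varepsilon$, and write $\alpha_k=(\alpha_k^1,\dots,\alpha_k^m)$. Let $h^i$ be the gradient after its first $i$ visits, and put $e_i=d_i^{\mathsf T}(h^{i-1}-h^0)$.

We bound $e$ by the dyadic argument of Rademacher and Menshov. Split $(0,i-1]$ into dyadic intervals, at most one of each length, and split $e_i$ accordingly. For a dyadic interval $(l,l']$,

$$\sum_{i}\big|d_i^{\mathsf T}(h^{l'}-h^l)\big|^2\le\Lambda\|h^{l'}-h^l\|^2\le\Lambda^2L^2\sum_{l<j\le l'}(\alpha_k^j)^2.$$

Dyadic intervals of equal length are disjoint, and there are at most $1+\log_2m$ lengths. Thus $\|e\|\le(1+\log_2m)\Lambda L\|\alpha_k\|$.

If $i$ satisfies (4.1) with $g=h^0$ and its visit fails, then

$$t\varepsilon/\sqrt n\le|e_i|+(c+L/2)\alpha_k^i.$$

The number of these indices is therefore $O(n\log^2n\,\|\alpha_k\|^2\varepsilon^{-2})$. Our initial step sizes give $B=O(1)$. By Lemma 2.2, the first $K\le K_\varepsilon$ sweeps contain at least $(p_0+t)mK-O(n\log^2n\;\varepsilon^{-2})$ successes.

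On the other hand, $z_K^i\ge0$ limits each block to $p_0K+z_0^i/(a+b)$ successes, and $z_0^i=O(\log n)$. Comparing the two counts gives $mK=O(n\log^2n\;\varepsilon^{-2})$. Each visit uses at most two evaluations. □

### 4.3 Necessity of the threshold

**Theorem 4.3.** *Consider Algorithm 4.1 with $p_*<p_0$. There are constants $L,c_1>0$ such that, for every sufficiently small $\varepsilon$, some $f\in\mathcal C(L,1)$ gives*

$$K_\varepsilon\ge\exp\big(c_1\varepsilon^{-2/(m-1)}\big).$$

*If $\mathbb R^n=V_1\oplus\dots\oplus V_m$, then the bound improves to $\exp(c_1\varepsilon^{-2})$.*

Note that $m\ge2$, because $p_*<1$. The proof builds the objective while the algorithm runs, as in the resisting-oracle method [15]. We start from a linear function and place traps in the path of the iterates. Inside a trap, only the blocks of a chosen pattern can succeed, and the iterate cannot leave until one of them has a step size of order one. Meanwhile the other step sizes shrink. We then choose the patterns so that the total waiting time grows rapidly.

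#### Setup

We construct a function $F$ and set $f(x)=\rho^2F((x-x_0)/\rho)$ for a small $\rho>0$. The run on $f$ is a scaled copy of a run on $F$ that starts at the origin with step sizes $\alpha_0^i/\rho$. Until the proof of Theorem 4.3, we work with $F$.

For each pattern $P$, fix a unit vector $g_P$ with $P(g_P)=P$. Fix a unit vector $u$ such that, for each $i$, the numbers $u^{\mathsf T}d$ with $d\in\mathcal D_i$ are distinct. Choose $\kappa_2\in(0,1]$ such that, for all $i$, all $P$, and all distinct $d,d'\in\mathcal D_i$,

$$\max_{d''\in\mathcal D_i}u^{\mathsf T}d''\ge\kappa_2,\qquad|u^{\mathsf T}(d-d')|\ge\kappa_2,\qquad |g_P^{\mathsf T}d|\notin(0,\kappa_2).$$

In particular, $\|\Pi_iu\|\ge\kappa_2$ for all $i$, and $\|\Pi_ig_P\|\ge\kappa_2$ for $i\in P$.

Call $u^{\mathsf T}x$ the *height* of $x$. The *record* is the largest height among the points evaluated so far. Let $A=\gamma/c$. We say that the method is *cruising with block $j$* if the following hold.

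- We have $F(x)=-u^{\mathsf T}x$ outside finitely many closed balls. Every point of these balls has a smaller height and a larger value than the current iterate.
- All step sizes are at most $A$, and that of block $j$ is at least $\theta\kappa_2/c$.

Under the first condition, a visit succeeds if $\alpha<\kappa_2/c$ and fails if $\alpha\ge1/c$. Hence cruising continues until we modify $F$.

Choose an integer $\ell_0$ with $\theta^{\ell_0}A<\theta\kappa_2/c$. During cruising, block $j$ succeeds at least once in any $\ell_0$ consecutive sweeps. Each of its successes raises the height by more than $v_0=\theta^2\kappa_2^2/c$. Put

$$\omega=\frac{\kappa_2v_0}{8m\ell_0}\le\frac1{2c}.$$

In Lemmas 4.2–4.4, constants depend only on the direction sets, $c,\gamma,\theta$, and the choices just made. They do not depend on $\rho$, the number of traps, or the parameter $\sigma$ introduced below.

**Lemma 4.2.** *Suppose that the method is cruising and that the record exceeds the current height by at most $Z$. Within $O(1+Z)$ sweeps, some visit evaluates a point $y$ such that all other points evaluated by the end of that visit have height at most $u^{\mathsf T}y-4\omega$.*

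*Proof.* The current height rises by at least $v_0$ every $m\ell_0$ visits, and it never exceeds the record. Within $O(1+Z)$ sweeps, some visit must therefore raise the record by at least $v_0/(2m\ell_0)=4\omega/\kappa_2$. Let $y$ be the highest point evaluated in that visit. The step size of the visit is at least $4\omega/\kappa_2$, so its other evaluated points lie at least $4\omega$ below $y$. □

#### Construction of a trap

Choose $\eta\in(0,1/2]$ with $(1+2\eta)^m\le\gamma$, and define

$$M=cA^2+5\omega+\frac2c,\qquad\zeta=\frac{c\eta\kappa_2^2\omega^2}8,\qquad\lambda_0=\frac12\min\{1,\sqrt{c\eta\zeta}\}.$$

Let $0<\sigma\le\min\{c\eta\omega,\kappa_2\lambda_0/2\}$. We use three nondecreasing functions of one variable.

- The function $\Phi$ satisfies $\Phi(\xi)=\xi$ for $\xi\le-3\omega$. Its derivative falls linearly from $1$ to $0$ on $[-3\omega,-2\omega]$ and equals $\min\{1,\frac c2(\xi-2\omega)_+\}$ afterward.
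- The function $\psi$ satisfies $\psi(0)=0$ and $\psi'(r)=\min\{1,(\sigma+c\eta r)_+\}$. Note that $\psi\ge-\omega$.
- The function $\beta$ is smooth, vanishes for $\xi\le-4\omega$, and equals $1$ for $\xi\ge-3\omega$.

For a pattern $P$ and $g\in\{g_P,-g_P\}$, write $\xi=u^{\mathsf T}v$ and $r=g^{\mathsf T}v$, and set

$$G_0(v)=-\Phi(\xi)-\beta(\xi)\,[M+\psi(r)].$$

Then $|G_0(v)+\xi|\le2M+\|v\|$. Since $\int_0^\infty dt/(2M+t)=\infty$, there are a constant $R$ and a smooth function $\chi:\mathbb R^n\to[0,1]$ such that $\chi(v)=1$ for $\|v\|\le\omega+\gamma A$, $\chi(v)=0$ for $\|v\|\ge R$, and

$$\|\nabla\chi(v)\|\,(2M+\|v\|)\le\kappa_2\lambda_0/5.$$

The *trap* is

$$G(v)=-(1-\chi(v))\,\xi+\chi(v)G_0(v).$$

It equals $-\xi$ if $\xi\le-4\omega$ or $\|v\|\ge R$. Its gradient is bounded and Lipschitz, uniformly in $\sigma$, and

$$G(0)\le3\omega-M=-cA^2-2\omega-2/c. \tag{4.2}$$

**Lemma 4.3.** *Suppose that $j\in P$ and $(\Pi_jg)^{\mathsf T}\Pi_ju\ge0$. If $G(v)\le G(0)-\zeta$, then $\|\Pi_j\nabla G(v)\|\ge\kappa_2\lambda_0/2$.*

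*Proof.* We have $-\nabla G=\lambda_1u+\lambda_2g+e$, where $\|e\|\le\kappa_2\lambda_0/5$ and

$$\lambda_1=1-\chi+\chi[\Phi'+\beta'(M+\psi)]\ge0,\qquad\lambda_2=\chi\beta\psi'\ge0.$$

We claim that $\lambda_1+\lambda_2\ge\lambda_0$. This is clear if $\chi\le1/2$, if $\xi\le-3\omega$, or if $\xi\ge2\omega+2/c$. In the remaining case, $\beta=1$, and (4.2) gives $-\xi\ge G(0)$. Since $G$ is a convex combination of $-\xi$ and $G_0$, it follows that $G_0(v)\le G(0)-\zeta$. Equivalently,

$$[\Phi(\xi)-\Phi(0)]+\psi(r)\ge\zeta.$$

If the bracket is at least $\zeta/2$, then $\Phi'(\xi)\ge\min\{1,\sqrt{c\zeta/2}\}$. Otherwise $\psi(r)\ge\zeta/2$, and $\psi'(r)\ge\min\{1,\sqrt{c\eta\zeta}\}$. Both lower bounds are at least $2\lambda_0$, which proves the claim.

The sign condition now gives

$$\|\Pi_j\nabla G\|\ge\kappa_2\sqrt{\lambda_1^2+\lambda_2^2}-\|e\|\ge\kappa_2\lambda_0\Big(\frac1{\sqrt2}-\frac15\Big)\ge\frac{\kappa_2\lambda_0}2.\qquad\square$$

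#### Validity of the construction

We start with $F(x)=-u^{\mathsf T}x$. Suppose that a sweep begins with the method cruising at a height more than $2R$ above the centers of all earlier traps. Find $y$ by Lemma 4.2, and redefine

$$F(x)=-u^{\mathsf T}y+G(x-y)\qquad\text{for }\|x-y\|\le R.$$

Among the points evaluated by the end of that visit, only $y$ changes its value. The run is therefore unchanged until $y$ is evaluated. By (4.2), $y$ gives sufficient decrease and is better than the other points evaluated in the visit. It is accepted under either kind of polling. We call this visit a *landing*.

The step sizes just after the landing do not depend on $P$ or $g$, so we may use them to choose the trap. Once $P$ is chosen, let $j\in P$ be a block with the largest step size just after the landing. Choose the sign of $g$ so that $(\Pi_jg)^{\mathsf T}\Pi_ju\ge0$.

Different traps occupy disjoint balls. Hence $\nabla F$ is $L$-Lipschitz for a constant $L$, and both $\|\nabla F\|$ and $|F(x)+u^{\mathsf T}x|$ are bounded by constants. A success requires $c\alpha<\sup\|\nabla F\|$. From the sweep of the first landing onward, all step sizes are thus at most a constant $\bar A$. For the rest of this subsection, we write

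$$z_k^i=\log(\bar A/\alpha_k^i)\ge0.$$

**Lemma 4.4.** *There is a constant $C$ with the following property. For each $\tau_0\ge1$, we can fix $\sigma$ so that, after a landing in sweep $k$ with any pattern $P$, the next landing can be placed in a sweep $k'$ such that*

1. *$k'-k\ge\tau_0$;*
2. *each block outside $P$ succeeds at most $C$ times in sweeps $k,\dots,k'-1$;*
3. *some $j\in P$ has $z_{k'}^j\le C$;*
4. *the heights of the two landing points differ by at most $C$, and $\|\nabla F\|\ge\sigma$ at all iterates between them.*

*Proof.* Write the current iterate as $y+v$. The *waiting phase* lasts from the landing until the first iterate with $\|v\|>\omega$. Put $h=r+\sigma/(c\eta)$.

*Visits in the waiting phase.* We show inductively that $r\ge0$ and that all step sizes are at most $\gamma A$. Both hold just after the landing. Suppose that they hold before a visit of this phase. Then $h\le2\omega$ and $\psi'(r)=c\eta h$, and $\chi=1$ at all trial points.

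We have $G_0\ge-\Phi(\xi)-M-\psi(r)$ everywhere, with equality at the current iterate. A trial step $\alpha d$ therefore decreases $F$ by at most

$$\frac{c\alpha^2}4+\psi(r+\alpha g^{\mathsf T}d)-\psi(r)\le\frac{c\alpha^2}2+c\eta h\alpha. \tag{4.3}$$

The left-hand side shows that a success requires $g^{\mathsf T}d>0$, and hence $g^{\mathsf T}d\ge\kappa_2$. The right-hand side shows that it requires $\alpha<2\eta h\le A$. This completes the induction. It also shows that

- only blocks in $P$ succeed;
- $r\ge\kappa_2\|v\|$, including at the end of the phase;
- $h$ grows by a factor of at most $(1+2\eta)^m\le\gamma$ over any $m$ consecutive visits.

Conversely, a block in $P$ succeeds whenever $\alpha<\kappa_2\eta h$. Indeed, it has a direction with $g^{\mathsf T}d\ge\kappa_2$. Since $\alpha\le\omega$, the trial point has $|\xi|\le2\omega$, where $\Phi$ is constant and $\beta=1$. The decrease is thus at least $\kappa_2c\eta h\alpha>c\alpha^2$. In particular, the step sizes in $P$ stay away from zero, so the phase ends.

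During the phase, $h$ rises from $\sigma/(c\eta)$ to more than $\kappa_2\omega$. This takes at least $\log_\gamma(c\eta\kappa_2\omega/\sigma)-1$ sweeps. Property 1 follows when $\sigma$ is small enough. Before the exit, $\|\nabla F\|=\psi'(r)\ge\sigma$.

*The state at the exit.* We claim that the step size $\alpha^j$ of the selected block is at least a positive constant at the exit.

Suppose first that $j$ never fails in the phase. Its step size starts as the largest in $P$ and grows at the maximal rate. The distance traveled is then at most $m\gamma\alpha^j/(\gamma-1)$, so $\alpha^j\ge(\gamma-1)\omega/(m\gamma)$.

Otherwise, $\alpha^j\ge\theta\kappa_2\eta h$ just after its last failure. From then on, $\alpha^j$ is multiplied by $\gamma$ every $m$ visits, while $h$ is multiplied by at most $\gamma$. At the exit, $\alpha^j\ge\theta\kappa_2^2\eta\omega/\gamma$. This proves the claim.

The value at the exit is at most $F(y)-\zeta$. Indeed, a last step of length at least $\omega/2$ gives a decrease of at least $c\omega^2/4\ge\zeta$. If the last step is shorter, then the preceding iterate has $r\ge\kappa_2\omega/2$. The decrease up to that iterate is already $\psi(r)\ge\zeta$.

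*Return to cruising.* Later iterates avoid the earlier balls, where $F$ is too large. By Lemma 4.3, they satisfy $\|\Pi_j\nabla F\|\ge\kappa_2\lambda_0/2\ge\sigma$. Lemma 4.1 then keeps $\alpha^j$ above a positive constant. Since also $\alpha^j\le\bar A$, block $j$ succeeds once in every $O(1)$ sweeps, each time decreasing $F$ by at least a positive constant.

After $O(1)$ sweeps, the current value is below the minimum of $F$ on the new ball, and the height exceeds $u^{\mathsf T}y+2R$. After $O(1)$ further sweeps, all step sizes are at most $A$ and $\alpha^j\ge\theta\kappa_2/c$. The method is then cruising with block $j$.

At this time the record exceeds the current height by $O(1)$, so Lemma 4.2 supplies the next landing within $O(1)$ sweeps. The whole period from the exit to that landing has a length bounded independently of $\sigma$. Properties 2–4 follow. □

#### Choice of the patterns

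Call the period between consecutive landings a *stage*, and call $k'-k$ its length. Put $\nu=(a+b)(p_0-p_*)/2$. Fix

$$\tau_0\ge\max\Big\{1,\ \frac{2C}{p_0-p_*},\ \frac{2C}\nu\Big\},$$

and fix $\sigma$ by Lemma 4.4. Consider a stage of length $\tau$ with pattern $P$, and any probability vector $w$ with $w(P)\le p_*$. Properties 1 and 2 give

$$\sum_iw_i(z_{k'}^i-z_k^i)\ge(a+b)\big[(p_0-p_*)\tau-C\big]\ge\nu\tau. \tag{4.4}$$

Thus some step size becomes exponentially small. This alone does not make the next stage long, because any block in the next pattern can end the stage. We need all the blocks of a pattern to have small step sizes at the same time. The next lemma achieves this by a nested sequence of games.

Say that a family $\mathcal Q$ of patterns is *admissible for $I$* if it carries a probability distribution $\mu$ with $\mu\{P:i\in P\}\le p_*$ for every $i\in I$.

**Lemma 4.5.** *There is a constant $C_1$ with the following property. Let $I\ne\emptyset$, let $\mathcal Q$ be admissible for $I$, and let $T>0$. Suppose that a landing occurs in sweep $k$ and that $z_k^i\ge aT+C$ for all $i\notin I$. Then patterns can be chosen from $\mathcal Q$ so that at most $(C_1\log(T+2))^{|I|-1}$ stages have total length at least $T$.*

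*Proof.* We use induction on $|I|$. If $I=\{i\}$, then some $P\in\mathcal Q$ omits $i$, because $p_*<1$. Use this pattern. By property 3, some $z^j$ falls from at least $aT+C$ to at most $C$ during the stage. Its length is therefore at least $T$.

Let $|I|\ge2$. Consider the matrix game with payoff $\mathbb 1(i\in P)$ on $I\times\mathcal Q$, in which the player choosing $i$ maximizes. Its value is at most $p_*$. Take optimal strategies $w$ and $\mu$, and let $\mathcal Q'$ be the support of $\mu$. Then $\mathcal Q'$ is admissible for $I$. By complementary slackness, $w(P)$ equals the value of the game for every $P\in\mathcal Q'$. Hence (4.4) holds for every stage whose pattern lies in $\mathcal Q'$.

Begin with any pattern in $\mathcal Q'$. Let $E\ge\tau_0$ be the total length of the stages completed since sweep $k$. While $E<T$, perform the following round.

By (4.4) and $z\ge0$, some $j\in I$ currently has

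$$z^j\ge\nu E\ge\nu E/2+C.$$

Every $i\notin I$ still has $z^i\ge a(T-E)+C$. Apply the induction hypothesis to $I\setminus\{j\}$, the family $\mathcal Q'$, and

$$T'=\min\{T-E,\ \nu E/(2a)\}.$$

All these stages use patterns in $\mathcal Q'$, so (4.4) remains valid for $w$.

A round either reaches $E\ge T$ or multiplies $E$ by at least $1+\nu/(2a)$. For a suitable $C_1$ depending only on $\nu/a$, the number of rounds plus one is at most $C_1\log(T+2)$. Each round uses at most $(C_1\log(T+2))^{|I|-2}$ stages. This proves the bound. □

#### Completion of the proof

*Proof of Theorem 4.3.* Set $\rho=2\varepsilon/\sigma$. For small $\varepsilon$, the method begins cruising on $-u^{\mathsf T}x$ after $O(\log(1/\rho))$ sweeps, with record $O(1/\rho)$. By Lemma 4.2, the first landing has height $O(1/\rho)$.

Construct at most $N$ stages. By property 4, all the evaluated points and traps lie below a height $\xi_*\le CN+O(1/\rho)$. Above this height, reduce the slope of $F$ linearly to zero over an interval of length one. This leaves the constructed run unchanged and makes $F$ bounded below. After enlarging $L$ if necessary, $\nabla f$ is $L$-Lipschitz, and

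$$f(x_0)-\inf f\le C\rho^2N+O(\rho).$$

Take $N=\lfloor1/(2C\rho^2)\rfloor$, which is of order $\varepsilon^{-2}$. Then $f\in\mathcal C(L,1)$ for small $\varepsilon$. Also, $\|\nabla f\|\ge\rho\sigma>\varepsilon$ at every iterate until the end of the last stage.

By (2.1), the family of all patterns is admissible for $I=\{1,\dots,m\}$. Lemma 4.5 therefore gives

$$K_\varepsilon\ge\exp\big(N^{1/(m-1)}/C_1\big)-2.$$

This proves the first claim.

If the sum of the blocks is direct, then every singleton is a pattern and $p_*=1/m$. At each landing, choose $P=\{j\}$, where $z^j$ is largest. After a total length $E$, inequality (4.4) with uniform weights gives $z^j\ge\nu E$. By property 3, the next stage has length at least $(\nu E-C)/a\ge\nu E/(2a)$. Hence $K_\varepsilon\ge(1+\nu/(2a))^{N-1}$. □

The lower bound transfers to trust-region methods, because they can reproduce direct search.

**Corollary 4.1.** *Suppose that $p_*<p_0$, and fix $\eta_1,\eta_2,W_{\max},\kappa_{\rm fcd}$. There are constants $L,\kappa_{\rm eg},c_1$ such that the bounds of Theorem 4.3 hold for Algorithm 3.1, for some choice of models and steps satisfying Assumption 3.1.*

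*Proof.* Apply Theorem 4.3 with $c=\eta_2$, complete polling, and direction sets for which $\kappa_1\ge3/4$. We reproduce each visit with a linear model. Let $h=\Pi_i\nabla f(x)$, and fix a small constant $t>0$.

If $\alpha\le t\|h\|$, direct search succeeds by Lemma 4.1. Its direction satisfies $-h^{\mathsf T}d\ge\frac34\|h\|-L\alpha\ge\frac12\|h\|$. Take $g=h$ and $s=\alpha d$. The actual decrease is at least $1-Lt$ times the predicted one. For small $t$, Assumption 3.1 holds and the trust-region visit succeeds.

Suppose that $\alpha>t\|h\|$. If direct search succeeds with direction $d$ and decrease $D$, take $g=-(D/\alpha)d$ and $s=\alpha d$. The predicted decrease is exactly $D$, and $\|g\|>\eta_2\alpha$, so the visit succeeds. If direct search fails, take $g=s=0$, so that the visit fails. In both cases,

$$\|g-h\|\le2\|h\|+L\alpha/2\le(2/t+L/2)\alpha,$$

and Assumption 3.1 holds. □

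### 4.4 The number of search directions

Say that Algorithm 4.1 has *polynomial complexity* if, for all $L$ and $\Delta$, the supremum of $K_\varepsilon$ over $\mathcal C(L,\Delta)$ is bounded by a polynomial in $1/\varepsilon$. By Theorems 4.1 and 4.3, this holds if and only if $p_*\ge p_0$.

**Corollary 4.2.** *There are $m$ lines spanning $\mathbb R^n$ for which Algorithm 4.1 has polynomial complexity if and only if*

$$m\ge(n-1)\Big(1+\frac{\log(1/\theta)}{\log\gamma}\Big). \tag{4.5}$$

*In that case, any $m$ lines of which every $n$ are linearly independent will do. They give $K_\varepsilon=O(\varepsilon^{-2})$ if the inequality is strict.*

*Proof.* For any $w$, some $g\ne0$ is orthogonal to the $n-1$ lines of largest weight. Hence $p_*\le1-(n-1)/m$, which is the Singleton bound. If every $n$ of the lines are independent, then uniform weights attain this value. The inequality $1-(n-1)/m\ge p_0$ is (4.5). □

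The number of lines does not by itself determine the complexity. Take $\gamma=2$, $\theta=1/2$, and $n=4^k\ge16$. The coordinate basis together with almost any other orthonormal basis has $p_*=(n+1)/(2n)$, and hence $O(\varepsilon^{-2})$ complexity.

In contrast, the coordinate basis together with the Walsh basis has superpolynomial complexity. To see this, index the coordinates by $\mathbb F_2^{2k}$. Multiply the indicator of a random coset of a fixed $k$-dimensional subspace by an independent random character. Like the comb vectors of [6], this vector has $\sqrt n$ nonzero coefficients in each basis. Each line belongs to its pattern with probability $1/\sqrt n$, so (2.1) gives $p_*\le1/\sqrt n<p_0$.

## 5 Relation to earlier results and open questions

Consider direct search with one step size that polls $\mathcal D_i$ with probability $w_i$. By Lemma 2.1, its polling set contains a direction whose cosine with $-\nabla f$ is at least $\kappa_0\kappa_1$, with probability at least $\min_Pw(P)$. No larger probability is valid for all gradients. The best weights therefore satisfy the probabilistic descent condition of [7] for every objective exactly when $p_*\ge p_0$.

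Lemma 2.3 explains why the two thresholds agree. The weighted geometric mean of the individual step sizes plays the part of the single step size in [7, 9], and the weighted share of good blocks plays the part of the probability. Theorem 4.3 is a deterministic counterpart of the non-convergence theory in [10], although it concerns the time to reach a given accuracy.

The safeguard in [2] raises every tentative step size to a fixed fraction of the largest one. It rules out the imbalance used in Subsection 4.3. Our upper bounds need no such coupling, since they use redundancy among the blocks. Likewise, the lower bound is not claimed for implementations that add line searches, rotate the directions, or reset the step sizes.

The factor $\log^2n$ in Theorem 4.2 resembles the one found for cyclic coordinate descent on quadratics in [18]. Methods that estimate the full gradient by finite differences attain $O(n\varepsilon^{-2})$ evaluations without it [3].

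We leave four questions open. First, we do not know the exact exponent when $p_*=p_0$. Second, we do not know whether $\exp(\Omega(\varepsilon^{-2}))$ is a lower bound for every family with $p_*<p_0$. Third, our hard objectives are nonconvex, and the threshold for convex objectives may differ. Fourth, the construction is adapted to a deterministic run, so it does not cover random orders of the blocks.

## 6 Conclusion

For the trust-region and direct-search methods studied here, one inequality decides whether individual step sizes give polynomial worst-case complexity. It compares the descent value $p_*$ of the blocks with the threshold $p_0$ of the update factors, and it applies to every finite family of subspaces spanning $\mathbb R^n$. For a fixed pair of update factors, a basis of search directions falls below the threshold in high dimensions. A list in general position that is longer by the constant factor in (4.5) meets it.
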